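# Shortest counterexamples for deterministic timed automata: the logarithmic price of hidden resets

Claude

*Autonomous unpublished manuscript*

**Abstract** Learning via timed classification trees separates states by their reset-clocked behavior, whereas the teacher compares timed languages, in which resets are invisible. We ask how much longer shortest counterexamples become, in the worst case, when resets are hidden. Consider complete deterministic timed automata with diagonal-free guards, a fixed number k ≥ 2 of clocks, a fixed bound n ≥ 5k+2 on the number of locations, any number of transitions, and constants at most κ. We prove that the worst-case length of a shortest counterexample is Θ(κ^{k−1}) for reset-clocked languages and Θ(κ^{k−1} log κ) for timed languages. The usual product construction gives the exponent 2k−1, which is optimal for language inclusion. The logarithmic factor already appears for two automata that differ in one reset on one transition.

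**Keywords** active learning, timed automata, timed classification tree, reset information, shortest counterexample

## 1 Introduction

In active learning [1], a learner refines a hypothesis using counterexamples supplied by a teacher. Teng, Zhang and An [2] learn a deterministic timed automaton (DTA) with several clocks through its reset-clocked language. Teng et al. [3] make this approach more efficient with the timed classification tree, whose edges record both acceptance and resets. Their query bounds depend on the length of the counterexamples, which is left as a parameter.

Two notions of difference meet in that algorithm. The tree sees resets, but an equivalence query concerns only timed languages. A wrong reset is therefore reported only through a word on which it changes acceptance. This suggests our question: *how long can a wrong reset stay hidden, and how much does reset information shorten the experiments needed to tell two automata apart?*

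For finite automata, Moore [4] showed that a shortest counterexample is shorter than the sum of the two numbers of states. Verwer et al. [5] proved a bound polynomial in the size of the automata for one-clock DTAs, and showed that no such bound holds for DTAs in general. For k ≥ 2 clocks and largest constant κ, existing methods have the following limits.

**The product doubles the number of clocks.** Two automata may reset at different moments, so the standard argument counts regions over 2k clocks, as in [6,7]. This gives O(κ^{2k}) for fixed n and k. A more careful count gives O(κ^{2k−1}), which is optimal for reachability in such a product.

**Counting orbits loses almost a factor κ.** For register and nominal automata, symmetry allows one to avoid exploring the whole product [8,9]. In particular, Bojańczyk, Klin and Moerman [10, Lemma V.1] obtain counterexamples of length linear in the number of orbits, for a fixed number of registers. The timed analogue of this argument gives O(κ^k) (see Lemma 2).

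We determine the exact order in κ, which to our knowledge was not known for any k ≥ 2. Our contributions concern complete DTAs with diagonal-free guards and at most n locations. Implicit constants depend on k.

- With visible resets, counterexamples of length O(n²κ^{k−1}) suffice. The same bound holds for the tests needed in a timed classification tree (Theorem 1 and Corollary 1).
- With hidden resets, length O(n²κ^{k−1} log κ) suffices (Theorem 2).
- For k ≥ 2 and n ≥ 5k+2, length Ω(nκ^{k−1} log κ) can be necessary with hidden resets, even over two actions (Theorem 4). The number of transitions in this construction grows with κ.

For fixed k ≥ 2 and n ≥ 5k+2, and κ → ∞, these results and the elementary Theorem 3 give the following worst-case lengths.

| Property to be refuted | Shortest counterexample |
|---|---|
| Equality of reset-clocked languages | Θ(κ^{k−1}) |
| Equality of timed languages | Θ(κ^{k−1} log κ) |
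| Inclusion of timed languages | Θ(κ^{2k−1}) |

The middle row is the main result.

## 2 Preliminaries

### 2.1 Timed words and timed automata

A timed word is a sequence ω = (σ₁,t₁)⋯(σ_m,t_m) of actions σ_j ∈ Σ and real delays t_j ≥ 0. Its length is |ω| = m, and its timestamps are the sums t₁+⋯+t_j.

A timed automaton [11] is a tuple A = (Σ,L,l₀,F,C,Δ), with k = |C| ≥ 1 clocks. A transition (l,σ,φ,B,l′) has a guard φ and a reset set B ⊆ C. Guards are conjunctions of comparisons of single clocks with natural numbers. A state is a pair q = (l,ν) of a location and a clock valuation, and we write q+t for (l,ν+t). On (σ,t), the transition can be taken from q if ν+t satisfies φ, and it then sets the clocks of B to 0. Initially all clocks are 0.

A is a *complete DTA* (CTA) if exactly one transition can be taken from every state on every (σ,t). Any DTA is completed by adding a rejecting sink. We write L(q) for the set of words leading from q to F, and L(A) for the language of the initial state.

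The reset-timed language L_r(A) consists of the accepted words with each letter annotated by its reset set. Given the resets, delays and clock values determine each other. Hence comparing reset-timed languages is the same as comparing the reset-clocked languages of [2,3], with the same word lengths.

Let all constants be at most κ ≥ 1. A *region* specifies, for each clock, one of the 2κ+2 intervals {0}, (0,1), …, {κ}, (κ,∞). It also specifies the order of the fractional parts of the clocks that are at most κ. A *symbolic state* is a location together with a region. There are at most Λ = k!·2^k·(2κ+2)^k regions. Put

Λ₀ = kΛ/(κ+1) = 2k·k!·2^k·(2κ+2)^{k−1}.

For an integer p ≥ 1, at most pΛ₀ regions contain a valuation in which some clock is below p. Indeed, there are k choices for that clock and at most 2p choices for its interval.

### 2.2 Counterexamples and timed classification trees

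**Definition 1.** Let A and A′ range over CTAs with a common finite alphabet, each with k clocks, at most n locations, and constants at most κ. We denote by h(n,k,κ) the supremum of the length of a shortest word in L(A) △ L(A′), over the pairs for which this set is nonempty. The quantities h_r(n,k,κ) and h_⊆(n,k,κ) are defined likewise from L_r(A) △ L_r(A′) and from L(A) ∖ L(A′).

An internal node of a timed classification tree [3] holds a *region word* ξ = (σ₁,R₁)⋯(σ_m,R_m). To apply ξ to a state, one waits until the valuation is in R₁, performs σ₁, and continues in this way. The *outcome*, denoted (f_tr,g_tr) in [3], consists of the final acceptance bit and the resets seen. If some R_j cannot be reached by waiting, the bit is negative and all remaining steps are recorded as resetting every clock. The outcome depends only on the symbolic state [3, proof of Theorem 1].

## 3 Gaps between states

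Fix CTAs A and A′ as in Definition 1, with the same clock names. From now on, a state is a state of either automaton. The two states of a pair may belong to the same automaton.

**Definition 2.** The *cost* of a nonempty timed word ω is (|ω|,⌊t₁⌋), and the empty word has cost (0,0). Costs are ordered lexicographically. A word *separates* q and q′ if it lies in L(q) △ L(q′). We write gap(q,q′) for the least cost of a separating word and len(q,q′) for the least length. Both are ∞ if there is no such word. The *age* of a state is its smallest clock value.

**Lemma 1.**

1. len(q,q″) ≥ min{len(q,q′), len(q′,q″)}, with equality if the two terms differ.
2. len(q+t,q′+t) ≥ len(q,q′) for all t ≥ 0.
3. Let gap(q,q′) = (i,d) with i ≥ 1, and let (σ,t) begin a separating word of that cost. Then the successors of q and q′ on (σ,t) have len equal to i−1. Moreover, gap(q+u,q′+u) = (i,d−u) for u = 0,…,d.

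*Proof.* (1) A word separating q and q″ separates one of them from q′. The equality follows by applying the inequality with the three states permuted.

(2) Add t to the first delay of a word separating q+t and q′+t. The empty word needs no change.

(3) The rest of the word separates the successors, and a shorter such word would contradict len(q,q′) = i. Subtracting u from the first delay gives a word of cost (i,d−u) separating q+u and q′+u. A cheaper one would have length i by (2), and adding u to its first delay would give a cost below (i,d). □

We next count the values of gap. The argument is Moore's, combined with timed automorphisms [12] and the theory of least supports over ordered data [13]. We give a direct proof.

**Lemma 2.** On pairs of states drawn from a union of S ≥ 1 symbolic states, gap takes fewer than (k+1)S finite values.

*Proof.* Replacing each clock value above κ by κ+1 changes neither the language nor the region of a state. We therefore consider only states normalized in this way. The states of a symbolic state s then correspond bijectively to tuples 0 < z₁ < ⋯ < z_d < 1, which list the distinct nonzero fractional parts. Here d ≤ k depends only on s.

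Let G be the group of increasing bijections π of ℝ with π(0) = 0 and π(t+1) = π(t)+1. It acts on states by π(l,ν) = (l,π∘ν), and this action is transitive on each symbolic state.

Given ω, apply π̄(t) = −π(−t) to its timestamps, and regard each clock c as last reset at time −ν(c). The map π̄ preserves all comparisons of time differences with integers. Hence the new word is accepted from πq exactly when ω is accepted from q, and it has the same cost. For every cost α, the relation "gap ≥ α" is thus a G-invariant equivalence, and so is "gap = ∞". If gap takes M finite values, these relations form a chain with M strict refinements.

Let ≈ be any G-invariant equivalence. Call an index j *free* for s if some two distinct states of s that differ only in z_j are equivalent. By invariance, all such pairs are then equivalent. We claim:

(∗) Two states z, z′ of s are equivalent if and only if they agree at all non-free indices.

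Suppose they agree there. From either tuple we reach their coordinatewise maximum by raising free coordinates one at a time, starting from the last. Hence z ≈ z′.

Conversely, let z ≈ z′ and let j be non-free. Suppose z_j is not the value of a non-free coordinate of z′. After slightly moving a free coordinate of z′ if necessary, z_j does not occur in z′ at all. Choose π ∈ G that moves z_j and fixes all other coordinates of both tuples. Then πz ≈ πz′ = z′ ≈ z, so j is free, a contradiction. The non-free coordinates of z therefore occur among those of z′. These are increasing lists of equal length, so they coincide. This proves (∗).

Call s and s′ *linked* if they contain equivalent states. In that case, by invariance, every state of either is equivalent to some state of the other. Linking is therefore an equivalence on symbolic states.

When ≈ is refined to an invariant equivalence ≈′, the linking partition is refined and the sets of free indices shrink. Suppose neither changes, and let q ≈ q′ with q in s. There is q″ in s with q″ ≈′ q′. Then q ≈ q″, so q ≈′ q″ by (∗), and hence q ≈′ q′. Every strict refinement thus splits a linking class or removes a free index. It follows that M ≤ (S−1)+kS. □

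By Lemma 1(3), the finite values of len form an initial interval of ℕ. Lemma 2 therefore already gives h(n,k,κ) < 2(k+1)nΛ. To improve on this, we take ages into account. Put

K = 2(k+1)nΛ₀.

**Definition 3.** For a finite value α of gap, let p(α) be the least positive integer p such that α is the gap of two states of age less than p. The *weight* of α is 1/p(α).

**Lemma 3.** For every integer p ≥ 1, fewer than Kp values α satisfy p(α) ≤ p. The total weight of all finite values of gap is at most K ln(3κ+6).

*Proof.* The states of age less than p lie in at most 2npΛ₀ symbolic states, so the first claim follows from Lemma 2.

Let V(p) be the number of values with p(α) ≤ p. Normalized states have age at most κ+1, so p(α) ≤ P := κ+2 for every α. By partial summation, the total weight equals

V(P)/P + Σ_{1≤p<P} V(p)/(p(p+1)) ≤ K(1 + 1/2 + ⋯ + 1/P) ≤ K ln(3P). □

## 4 Upper bounds on counterexample length

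### 4.1 Counterexample analysis

Let len(q₀,q₀′) = i < ∞. A *descent* from this pair is a sequence (q_j,q_j′), 0 ≤ j ≤ i, built as follows. Step j applies to both q_{j−1} and q′_{j−1} the first letter (σ_j,t_j) of a cheapest word separating them. By Lemma 1(3), len(q_j,q_j′) = i−j. We put τ_j = t₁+⋯+t_j.

The first lemma uses the spanning forest argument of Hopcroft and Karp [14].

**Lemma 4.** Among any 2n−1 consecutive steps of a descent, some step resets a clock on at least one side.

*Proof.* Otherwise there are 2n consecutive pairs q_j = (l_j,ν_j), q_j′ = (l_j′,ν_j′) whose valuations change only by the passage of time. Form a bipartite multigraph with an edge from a left copy of l_j to a right copy of l_j′, for each of these j. It has 2n edges and at most 2n vertices. Hence the ends of some edge j are joined by a path of edges u < j.

Delay the pair of each such edge u by τ_j−τ_u. This gives ((l_u,ν_j),(l_u′,ν_j′)), whose len is at least i−u > i−j by Lemma 1(2). Applying Lemma 1(1) along the path yields len(q_j,q_j′) > i−j, a contradiction. □

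If resets are hidden, one side may keep resetting while the other grows old. The next lemma replaces the old side by a delayed copy of the young one.

**Lemma 5.** Consider a descent with i ≥ 3n. For some v with 1 ≤ v ≤ 3n, there are two states of age at most τ_v whose len is exactly i−v.

*Proof.* By Lemma 4 and symmetry, assume that the first side resets a clock at a step j ≤ 2n−1. If the second side resets a clock at a step v with j < v ≤ j+n, take (q_v,q_v′).

Otherwise, two of q_j′,…,q′_{j+n} share a location. Thus q_v′ = q_u′+δ for some j ≤ u < v ≤ j+n, where δ = τ_v−τ_u. Lemma 1(2) gives

len(q_u+δ, q_v′) ≥ i−u > i−v = len(q_v′,q_v).

By Lemma 1(1), len(q_u+δ,q_v) = i−v. Both states have age at most τ_v−τ_j. □

### 4.2 Visible resets

**Lemma 6.** Suppose that all transitions of A and A′ with the same action have the same reset set. If q and q′ have the same valuation and len(q,q′) is finite, then len(q,q′) < 4(k+1)n²Λ₀.

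*Proof.* Let i = len(q,q′). Along a descent, the two valuations remain equal. By Lemma 4, each block of 2n steps produces a pair in which both ages are 0. These pairs have distinct gaps, so ⌊i/(2n)⌋ ≤ K−1 by Lemma 3. Hence i < 2nK. □

**Theorem 1 (Visible resets).** For all n,k,κ ≥ 1, h_r(n,k,κ) < 4(k+1)(n+1)²Λ₀.

*Proof.* From A, build a CTA Â over Σ×2^C with one additional rejecting sink. On the action (σ,B), it always resets B. It moves to the target of the enabled σ-transition of A if that transition has reset set B, and to the new sink otherwise. Then L(Â) = L_r(A). Apply Lemma 6 to the initial states of Â and Â′. □

**Corollary 1 (Internal nodes).** Consider a CTA with k clocks, at most n locations and constants at most κ. If some region word has different outcomes on two of its states, then so does a region word of length at most 4(k+1)(n+2)²Λ₀.

*Proof.* We may assume that the given word is (σ,R)ξ and that (σ,R) alone has equal outcomes. Add a rejecting location z that loops on every action and resets all clocks. Its outcomes are always negative, with all clocks reset at every step.

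At least one of the two states can reach R by waiting. If both can, the first resets agree, and we arrive at locations l₁, l₂ with a common region. If only one can, it resets all clocks and arrives at some l₁, and we put l₂ = z. In both cases, take ν in the region reached. For every η, the word (σ,R)η has different outcomes on the original states exactly when η does on (l₁,ν) and (l₂,ν).

From these two states, the same delays realize ξ for as long as the resets agree. Hence some timed word has runs from them that differ in acceptance or in resets. Apply Lemma 6 to the automaton Â of Theorem 1. For a difference in acceptance, keep the accepting set F. For a difference in resets, make every location except the new sink accepting.

We obtain a timed word of length less than 4(k+1)(n+2)²Λ₀ whose two runs differ in acceptance or in resets. Cut it after the first difference in resets, if there is one. Both runs then follow the same region word η, whose outcomes differ. □

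### 4.3 Hidden resets

**Theorem 2 (Hidden resets).** For all n,k,κ ≥ 1,

h(n,k,κ) ≤ 7(k+1)n²Λ₀ log₂(3κ+6).

*Proof.* Start from the pair of initial states, assumed inequivalent, and put P₀ = 1. We proceed in rounds for as long as the current pair has len at least 3n. Round m starts from a pair whose ages are less than a positive integer P_{m−1}.

Let i be the len of this pair. Take a descent from it, and let v be given by Lemma 5. Put

d_j = ⌊t_j⌋+1 and P_m = d₁+⋯+d_v > τ_v.

The next round starts from the pair supplied by Lemma 5. Its len is i−v and its ages are less than P_m.

We charge round m with the gaps met during its delays. For 1 ≤ j ≤ v and integers 0 ≤ u < d_j, Lemma 1(3) gives

gap(q_{j−1}+u, q′_{j−1}+u) = (i−j+1, d_j−1−u).

Both states have age less than P_{m−1}+d₁+⋯+d_{j−1}+u. These P_m gaps are distinct, so their total weight is at least

Σ_{w=0}^{P_m−1} 1/(P_{m−1}+w) ≥ ln(1+P_m/P_{m−1}) ≥ ln 2 + ½ ln(P_m/P_{m−1}),

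where the last step uses 1+x ≥ 2√x.

Gaps charged to different rounds have different first components. If there are M rounds, the total charged weight is therefore at least M ln 2 + ½ ln P_M ≥ M ln 2. By Lemma 3, M ≤ K log₂(3κ+6).

Each round lowers len by at most 3n, and the final pair has len less than 3n. The initial len is thus less than

3n(M+1) ≤ 6(k+1)n²Λ₀ log₂(3κ+6) + 3n.

Since Λ₀ ≥ 4, the stated bound follows. □

The telescoping estimate above is of the kind used in the analysis of splay trees [15].

## 5 Matching lower bounds

### 5.1 Visible resets and inclusion

The two comparison results follow from the familiar device of coprime periods.

**Theorem 3.** For fixed k ≥ 1 and n ≥ 3, as κ → ∞, we have h_r(n,k,κ) = Θ(κ^{k−1}) and h_⊆(n,k,κ) = Θ(κ^{2k−1}).

*Proof.* The first upper bound is Theorem 1. For the second, L(A) ∖ L(A′) is accepted by a product CTA with n² locations and 2k clocks. Comparing it with an automaton that accepts nothing gives h_⊆(n,k,κ) ≤ h_r(n²,2k,κ).

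For large κ, choose distinct primes p₁,…,p_{2k} in [κ/2,κ], and use the actions a₁,…,a_{2k},b. For a set I of k indices, let B_I have clocks c_i for i ∈ I, an initial location, an accepting location and a sink. The initial location loops on a_i. For i ∈ I, the loop has guard c_i = p_i and resets c_i. For i ∉ I, it has no guard or reset. The action b leads to the accepting location if c_i = p_i for all i ∈ I. Everything else leads to the sink.

The duration D of an accepted word is a positive multiple of each p_i with i ∈ I, and its length is at least D/p_i. Let I = {1,…,k} and J = {k+1,…,2k}. Every word of L(B_I) has length at least (κ/2)^{k−1}, and every word of L(B_I) ∩ L(B_J) has length at least (κ/2)^{2k−1}.

Both sets are nonempty: perform each a_i at all positive multiples of p_i below p₁⋯p_{2k}, and perform b at time p₁⋯p_{2k}. It remains to compare B_I with an automaton that accepts nothing, and with the complement of B_J. □

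### 5.2 A single hidden reset

We now construct two automata that run a counter together. As usual, its digits are stored in differences of clock values [11]. Before each increment, a separating word must halve the difference between the two values of one clock about log κ times.

The halving pattern comes from reading Fischer's lower bound for path compression [16] backwards in time. We enforce it with the regular paperfolding sequence [17]. Let χ(j) = 1 if j > 0 and the odd part of j is congruent to 3 modulo 4. Let χ(j) = 0 otherwise.

**Lemma 7.** Let λ be a power of two and u an integer with 0 ≤ u < λ. If u = λ/2, then χ(u) = 0 and χ(u+λ) = 1. Otherwise, χ(u) = χ(u+λ).

*Proof.* The odd parts of λ/2 and 3λ/2 are 1 and 3, and χ(0) = χ(λ) = 0. In the remaining cases, u = 2^j·w with w odd and 2^j ≤ λ/4. The odd part of u+λ is then w+λ/2^j ≡ w (mod 4). □

**Construction.** Let k ≥ 2, n ≥ 5k+2 and κ ≥ 12k. Let T = 2^r be the largest power of two with 3T ≤ κ, so that T > κ/6. Put

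U = 2T−1, p = ⌊T/(k−1)⌋ ≥ 2, N = ⌊n/(5k+2)⌋.

The actions are a and b, and the clocks are x₁,…,x_{k−1},y. Besides a sink, the locations are:

- o₁,…,o_k, of which o₁ is initial;
- g_s, for 0 ≤ s < N;
- (s,i,μ,β), for 0 ≤ s < N, 1 ≤ i ≤ k, a carry μ ∈ {0,1} and a bit β ∈ {0,1}.

The only accepting location is (N−1,k,1,1). There are k+1+N(4k+1) ≤ n locations.

The transitions of A₀ and A₁ are listed below, with 1 ≤ i < k, integers 0 ≤ j ≤ 3T, and μ′ ∈ {0,1}. The guard ψ is the conjunction of U−ip < x_i ≤ U−(i−1)p over all i < k. All unlisted moves lead to the sink.

| | Source | Action | Guard | Reset | Target |
|---|---|---|---|---|---|
| T1 | o_i | a | y = (i−1)p | x_i | o_{i+1} |
| T2 | o_k | a | y = T | y, in A₁ only | g₀ |
| T3 | g_s | a | y = j ∧ x₁ ≤ U | y, if χ(j) = 1 | g_s |
| T4 | g_s | b | y = j ∧ ψ | y | (s,1,1, j mod 2) |
| T5 | (s,i,μ,β) | a | x_i = U+μ−μ′p ∧ (i−1)p ≤ y < ip | x_i | (s,i+1,μ′,β) |
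| T6 | (s,k,μ,β) with s+μ < N | a | y = T | y, if β = 1 | g_{s+μ} |

Both automata are CTAs with constants at most 3T ≤ κ. They differ only in the reset of T2.

**Example 1.** Let T = 8. After T2, the two values of y are (8,0). Waiting 4 time units gives (12,4), which the action a turns into (0,4). Waiting 2 gives (2,6), which a turns into (2,0). Waiting 1 gives (3,1), which a turns into (0,1). The parities now differ, so b sends the two runs to different locations.

**Theorem 4 (A single hidden reset).** Let k ≥ 2, n ≥ 5k+2 and κ ≥ 12k. Then L(A₀) ≠ L(A₁), and every word in L(A₀) △ L(A₁) has length at least rNp^{k−1}. In particular, h(n,k,κ) = Ω(nκ^{k−1} log κ) for fixed k.

*Proof.* For a digit vector e ∈ {0,…,p−1}^{k−1}, put

val(e) = Σ_i e_i p^{i−1} and θ_i(e) = (i−1)p+e_i ≤ T−1.

Run both automata on the same word. A *phase with label (s,e)* begins when both runs enter g_s from another location, with x_i = T−θ_i(e) for all i, and with y = 0 in one run and y = T in the other. Its *score* is sp^{k−1}+val(e).

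Let ω be a word accepted by exactly one automaton. Its two runs never reach the same state after T2, since the automata agree from then on. Nor are they ever both in the sink. The first k letters of ω must take T1 and T2, so they begin a phase with label (0,0) and score 0. We follow the runs from the beginning of an arbitrary phase with label (s,e).

*Step 1: the runs move together.* Let t be the time elapsed in the phase. While the runs are in g_s, both have x_i = T+t−θ_i(e), and both values of y are at most T+t.

The guards of T3 and T4 imply x₁ ≤ U, and hence T+t ≤ U+e₁ < 3T. By induction over the steps, both values of y differ from t by integers. Consequently, a transition of type T3 is enabled in both runs or in neither, and the same holds for T4. They are enabled only at integer t.

Since g_s is rejecting, ω continues with some steps T3 followed by a step T4. At that step the two values of y have different parities, since otherwise the runs would reach the same state.

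*Step 2: leaving before time T requires r halvings.* We claim that, while δ = T−t is positive, the two values of y are

λ−δ and 2λ−δ,

for some power of two λ ≥ δ. Initially this holds with λ = δ = T, and waiting preserves it.

Consider a step T3 and put u = λ−δ. If u ≠ λ/2, Lemma 7 shows that both runs reset y or neither does. Resetting both would make the states equal, so nothing changes. If u = λ/2, only the larger value is reset. The values become 0 and λ/2 = δ, so the claim holds with λ/2 in place of λ.

If T4 is taken at t < T, the parities differ, so λ = 1. Then t = T−1, and at least r steps T3 have been taken. In every case, therefore, T4 is taken at

t = T−1+ℓ for an integer ℓ ≥ 0,

and a phase with ℓ = 0 contains at least r letters.

*Step 3: the counter is updated.* After T4, both runs have y = 0 and x_i = U−θ_i(f), where f_i = e_i−ℓ. The guard ψ says exactly that f is a digit vector. The locations are (s,1,1,0) and (s,1,1,1).

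The guards of T5 ignore β, so the runs take these transitions together. At (s,i,μ,β) we have x_i−y = U−θ_i(f). The guard of T5 thus says that

y = (i−1)p+f_i′, where f_i′ = f_i+μ−μ′p lies in {0,…,p−1}.

Exactly one μ′ satisfies this, and the required values of y increase with i. These steps therefore perform addition with carry. They end at (s,k,μ,0) and (s,k,μ,1), with

val(f′)+μp^{k−1} = val(f)+1.

If s+μ < N, both locations reject, so ω continues with T6. Since x_i was reset at y = θ_i(f′), this begins a phase with label (s+μ,f′).

If s+μ = N, then μ = 1 and f′ = 0, and exactly one run accepts. The word ω must end here, since any further letter leads both runs to the sink. We assign this situation the score Np^{k−1}.

*Step 4: counting.* In either case, the new score is sp^{k−1}+val(f)+1. It exceeds the old score by one if ℓ = 0, and it is at most the old score if ℓ ≥ 1. The score must rise from 0 to Np^{k−1}, so at least Np^{k−1} phases have ℓ = 0. By Step 2, |ω| ≥ rNp^{k−1}.

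Finally, a separating word exists. In every phase, perform a at δ = T/2, T/4, …, 1, then perform b without delay, and take the forced steps T5 and T6. Each phase has ℓ = 0, so after Np^{k−1} phases exactly one run accepts. □

Theorems 2–4 together answer the question of the introduction.

**Corollary 2.** For fixed k ≥ 2 and n ≥ 5k+2, as κ → ∞,

h(n,k,κ) = Θ(κ^{k−1} log κ) and h(n,k,κ)/h_r(n,k,κ) = Θ(log κ).

## 6 Conclusion

For fixed k ≥ 2 and n ≥ 5k+2, hiding the resets multiplies the worst-case length of a shortest counterexample by Θ(log κ). The exponent of κ stays at k−1, although the two automata together have 2k clocks. Theorem 2 also bounds the counterexample parameter of [3] whenever the teacher returns shortest counterexamples and the hypotheses are CTAs as defined here. In that application, n and κ must bound the hypotheses as well as the target.

Two questions remain open. Our bounds for hidden resets differ by a factor of order n, so the exact dependence on the number of locations is not settled. The lower bound also uses a number of transitions that grows with κ, and we do not know whether the logarithm persists when that number is bounded.
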